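\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax drift estimation for jump diffusions]{On the Minimax Rate of Drift Estimation for Discretely Observed Jump Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift of a jump diffusion in $\mathbb R^d$ is estimated from $N$ independent paths sampled with step $\Delta$, the volatility and the law of the jumps being unknown. For a drift of class $C^\beta$, the minimax quadratic risk is shown to be of exact order
\[
N^{-2\beta/(2\beta+d)}+(\Delta^2/N)^{2\beta/(2\beta+d+4)}+(\Delta/\log N)^{\beta+2}.
\]
This holds without ergodicity whenever $\Delta$ is at most a negative power of $N$, and up to a small fixed step for periodic models which are reversible between jumps. The last term is due to the jumps. At a fixed step, no polynomial rate is possible, even with a known volatility and a smooth jump density.
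\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $B$ be a $d$-dimensional Brownian motion, and let $X$ be the Markov process satisfying
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\mathfrak J_t\ ;\ t\in[0,T].
\end{equation}
The jumps of $X$ occur with finite intensity $\nu(X_{t^-},dz)dt$, and $\mathfrak J$ is their compensated sum. Halconruy and Marie (2022) study the case where $d=1$ and $d\mathfrak J_t=\gamma(X_{t^-})d\mathfrak Z_t$ for a centered compound Poisson process $\mathfrak Z$. They bound the risk of a projection least squares estimator of $b$ built on $N$ continuously observed copies of $X$, and they leave lower bounds open. Their simulations use sampled paths, on which small jumps are invisible. This raises the question treated here: how accurately can $b$ be recovered from sampled paths when the law of the jumps is unknown?

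The available results concern continuous records or small steps. For one ergodic path, the nonparametric risk bounds of Schmisser (2014) and of Noguchi and Ogihara (2026) contain a remainder of order $\Delta$. The latter authors also show that their rate is optimal up to logarithms when this remainder is negligible. See Dexheimer (2023) for continuous records, and Gloter et al. (2018) and Amorino and Gloter (2020) for parametric models. For copies of a process without jumps, see Comte and Genon-Catalot (2020), Denis et al. (2021) and Huang (2026). At a fixed step, Gobet et al. (2004) found the minimax rate $N^{-2\beta/(2\beta+5)}$ for the drift of a reflected scalar diffusion observed $N$ times, and Chorowski (2018) treated its volatility across frequencies. For L\'evy processes, unknown jumps slow down the estimation of the {\it volatility} (see Neumann and Reiss (2009) and Jacod and Reiss (2014)). Their drift, however, is a mean and is estimated at the parametric rate.

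Now, suppose that the data are $X^i_{l\Delta}$ for $i\le N$ and $l\le T/\Delta\in\mathbb N^*$, where $X^1,\dots,X^N$ are independent copies of $X$. Set
\begin{equation}\label{rate}
h:=\max\left\{N^{-\frac1{2\beta+d}},\ \left(\frac{\Delta^2}N\right)^{\frac1{2\beta+d+4}},\ \left(\frac\Delta{\log N}\right)^{\frac12+\frac1\beta}\right\}.
\end{equation}
The main result is that the minimax quadratic risk for $b$ is of order $h^{2\beta}$, with no logarithmic gap, in each of the three settings of Section \ref{sec_est}. The first term of (\ref{rate}) gives the continuous-time rate, and the second one has the exponent of Gobet et al. (2004). The third one is a new phenomenon. At a fixed step the drift has a polynomial rate for L\'evy processes and for scalar diffusions, but only a logarithmic rate for jump diffusions.

The obstruction is an approximate symmetry. Take a diffusion whose drift has a very short period, slow it down, and restore the lost displacement by jumps which are multiples of the period. The drift has changed, but the transition law has changed only by an exponentially small amount. The matching estimator has three ingredients. Higher-order differences, as in Stanton (1997), give a first approximation. The low spectral part of the error is then recovered from the logarithm of the transition operator, an idea related to Hansen and Scheinkman (1995) and Gobet et al. (2004). The high spectral part is recovered from the fact that the generator is a differential operator plus a bounded one.

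The estimator is constructed in Section \ref{sec_est}, and its risk is bounded in Section \ref{sec_up}. Section \ref{sec_low} contains the lower bounds. All the proofs are in Appendix \ref{sec_proofs}.

\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $\beta\ge2$ and $R\ge1$ are fixed integers, and $I:=[0,1]^d$.
\item $\|f\|_{C^j}$ is the largest uniform norm of the derivatives of $f$ of order at most $j$, and $\|.\|_E$ is the norm of $\mathbb L^2(E,dx)$. Operators act componentwise on vector-valued functions, and $\|.\|_{\rm op}$ is the operator norm.
\item $u\lesssim v$ means that $u\le\mathfrak cv$ for a constant $\mathfrak c$ not depending on $N$, $\Delta$ or the unknown coefficients. The letters $\mathfrak c$ and $C$ denote such constants, and $N$ is always larger than such a constant.
\end{itemize}

\section{A corrected projection least squares estimator of the drift function}\label{sec_est}

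\subsection{The parameter spaces}
Put $a:=\sigma\sigma^*/2$ and $c(x):=b(x)-\int z\nu(x,dz)$. The generator of $X$ is $L=A+J$, where
\[
Af:={\rm trace}(a\nabla^2f)+c\cdot\nabla f
\quad{\rm and}\quad
Jf(x):=\int(f(x+z)-f(x))\nu(x,dz).
\]

\begin{assumption}\label{as1}
$a\ge R^{-1}{\rm Id}$, $\|a\|_{C^{\beta+1}}\le R$ and $\|b\|_{C^\beta}\le R$.
\end{assumption}

\begin{assumption}\label{as2}
The measure $\nu(x,.)$ is the sum of two parts, each of which may vanish.
\begin{enumerate}
\item The image of a measure $\pi(du)$ by a map $\gamma(x,.)$, with $\int(1+\|\gamma(.,u)\|_\infty^2)\pi(du)\le R$. For every $u$, $\|\nabla\gamma(.,u)\|_{C^{\beta+1}}\le R$, and $x\mapsto x+\gamma(x,u)$ is a diffeomorphism with $R$-Lipschitz inverse.
\item A measure $q(x,z)dz$, where the derivatives of $q$ in $(x,z)$ of order at most $\beta+1$ are bounded by $Re^{-|z|/R}$.
\end{enumerate}
\end{assumption}

The parameter space $\Theta$ consists of the triples $(b,a,\nu)$ satisfying these assumptions and the conditions of one of the following settings. Here $\mathfrak c_0>0$ is a small enough constant.
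\begin{itemize}
\item[{\bf (A)}] $|\gamma|\le R$, and $\Delta\le N^{-\alpha}$ for an arbitrary fixed $\alpha>0$.
\item[{\bf (B)}] $b$, $a$, $\gamma$ and $q$ are $\mathbb Z^d$-periodic in $x$, and $\Delta\le\mathfrak c_0/\log N$.
\item[{\bf (C)}] These functions are periodic, $c={\rm div}(a)+a\nabla U$ for a periodic $U$ with $\|U\|_{C^1}\le R$, and $\Delta\le\mathfrak c_0$.
\end{itemize}

\begin{remark}
Setting (A) requires no recurrence or reversibility, and it allows unbounded jumps through $q$. For scalar jumps of the form $\gamma(x)\zeta$, it covers any compactly supported law of $\zeta$ when $\gamma$ is constant. It also covers a Gaussian $\zeta$ when $\gamma$ has a bounded $C^{\beta+1}$ norm and is bounded away from zero. In Setting (C), only the motion between jumps is reversible.
\end{remark}

In Setting (A), $\mathbb L^2:=\mathbb L^2(\mathbb R^d,\varpi(x)dx)$ with $\varpi(x):=(1+|x|^2)^{-d}$. Let $I_j:=[-j(2R+3),j(2R+3)]^d$. Let $\chi_j$ be a smooth function with values in $[0,1]$, equal to $1$ on $I_j$ and to $0$ at distance at least $1$ from $I_j$. Put $D:=I_{12}$ and $\chi:=\chi_6$.

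In Settings (B) and (C), functions are defined on the torus $\mathbb R^d/\mathbb Z^d$, which is identified with $I=I_1=D$, and $\varpi=\chi=1$.

In all cases, $\|.\|$ is the norm of $\mathbb L^2$, and $\|.\|_{(j)}$ is the norm of the associated Sobolev space $\mathbb H^j$.

\subsection{A representation of the drift function}
Let $(P_t)$ be the semigroup of $X$, and $P:=P_\Delta$. The mean increment $m(x):=\mathbb E_x(X_\Delta-x)$ satisfies
\begin{equation}\label{mean}
m=\int_0^\Delta P_tb\,dt\quad{\rm and}\quad Lm=(P-1)b.
\end{equation}
So, formally, $b=-\Delta^{-1}(1-P)^{-1}\log(P)m$. Put $p:=\beta+2$,
\[
S(z):=\sum_{j=0}^{p-1}\frac{(1-z)^j}{j+1},\quad
b_\Delta:=\Delta^{-1}S(P)m\quad{\rm and}\quad g:=(1-P)^pm.
\]
If $h\ge\sqrt\Delta$, it will be enough to estimate $b_\Delta$. In the rest of this subsection, $h<\sqrt\Delta$.

Let $\kappa:=[(2d+6)(2\beta+d+4)]^{-1}$, and replace it by $\kappa\wedge(\alpha/40)$ in Setting (A). The tuning parameters are
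\[
k:=N^\kappa,\quad\varepsilon:=k^{-2},\quad r:=\lceil3/\kappa\rceil,\quad h':=hk^{-3},\quad
M:=\frac1h\wedge\sqrt{\frac{\log k}\Delta},\quad s:=e^{-\Delta M^2}.
\]
With $\rho:=(h/\sqrt\Delta)^\beta$, they satisfy
\begin{equation}\label{tuning}
k^{-1}\le s\le e^{-1},\quad\Delta^{-1/2}\le M\le h^{-1},\quad M^{-\beta-2}\lesssim h^\beta
\quad{\rm and}\quad\rho M^{-\beta}\le h^\beta.
\end{equation}
Consider the following functions, which are holomorphic on $\{{\rm Re}\,z>-\varepsilon\}$:
\begin{gather*}
\Lambda_\varepsilon(z):=\int_0^\infty\left[1-\left(\frac{(\varepsilon-t)_+}{z+\varepsilon}\right)^r\right]\frac{dt}{(1+t)^{p+1}(z+t)},\\
Q(z):=1-\left(1-\frac{s(1-z)^{p+1}}{s+z}\right)^r,\qquad W(z):=\frac{Q(z)}{(1-z)^{p+1}},\\
F:=\frac{(1-Q)\Lambda_\varepsilon-(1-z)SW}\Delta,\qquad
G:=\frac{(1-Q)(1-z)[S+(1-z)^p\Lambda_\varepsilon]}\Delta.
\end{gather*}
The operator $Q(P)$ is a high-pass filter at the frequency $M$. Write
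\[
\mathcal Z^+:=\{|z|\le3,\ {\rm Re}\,z\ge-\varepsilon/2\}\quad{\rm and}\quad|H|_*:=\sup_{\mathcal Z^+}|H|.
\]

\begin{lemma}\label{lem_rep}
The spectrum of $P$ is interior to $\mathcal Z^+$, $|Q|_*+|W|_*\lesssim1$ and $|F|_*+|G|_*\lesssim M^2$. The function $w:=W(P)g$ satisfies
\begin{equation}\label{rep1}
\|b-b_\Delta-F(P)g+Lw\|\lesssim N^{-1}\quad{\rm and}\quad
\|w\|_{(j)}\lesssim M^{j-\beta-2}\ ;\ 0\le j\le\beta+2.
\end{equation}
Moreover, for $f\in\mathbb H^2$ and $u\in\mathbb H^1$,
\begin{equation}\label{rep2}
\|(1-Q(P))Lf+G(P)f\|\lesssim\|f\|\quad{\rm and}\quad\|Q(P)u\|\lesssim M^{-1}\|u\|_{(1)}.
\end{equation}
\end{lemma}

Since $J$ is bounded, replacing $Lw$ by $Aw$ in (\ref{rep1}) costs $M^{-\beta-2}$. This is where the third term of (\ref{rate}) comes from.

\subsection{The estimator and some related matrices}
Let $\mathcal S_u$ be the space of piecewise polynomials of degree at most $\beta+1$ on the grid of $D$ with mesh $1/\lceil1/u\rceil$, extended by $0$ outside $D$. Let $\Pi_u$ be the orthogonal projection from $\mathbb L^2(D,dx)$ onto $\mathcal S_u$, and let $\varphi$ be the column vector formed by an orthonormal basis of $\mathcal S_u$. Denote by ${\rm Av}$ the average over the pairs $(i,l)$ such that $i\le N$ and $T/2\le l\Delta\le T-(p+1)\Delta$. The least squares fit on $\mathcal S_u$ of responses $Y^i_l$ is
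\[
\varphi(.)^*\widehat{\bf\Psi}_u^{-1}{\rm Av}[\varphi(X^i_{l\Delta})Y^i_l]
\quad{\rm with}\quad
\widehat{\bf\Psi}_u:={\rm Av}[\varphi(X^i_{l\Delta})\varphi(X^i_{l\Delta})^*].
\]
Let $\mathfrak d$ be the forward difference in $l$. Three regressions are used:
\begin{itemize}
\item $\widehat b_\Delta$ is the fit on $\mathcal S_h$ of $\Delta^{-1}\sum_{j=1}^p(-1)^{j-1}j^{-1}\mathfrak d^jX^i_{l\Delta}$.
\item $\widehat g$ is the fit on $\mathcal S_h$ of $(-1)^p\mathfrak d^{p+1}X^i_{l\Delta}$.
\item For $f\in\mathbb L^2(D)$, $\widehat Pf$ is the fit on $\mathcal S_{h'}$ of $(\Pi_{h'}f)(X^i_{(l+1)\Delta})$.
\end{itemize}

To estimate $A$, let $R'$ be a bound on $\|a\|_{C^2}+\|c\|_{C^1}$ over $\Theta$. For $\widetilde A={\rm trace}(\widetilde a\nabla^2)+\widetilde c\cdot\nabla$, with $\widetilde a$ symmetric and $\|\widetilde a\|_{C^2}+\|\widetilde c\|_{C^1}\le R'$ on $I_1$, consider the convex objective function
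\[
\mathcal C(\widetilde A):=\sup\left\{\|(1-Q(\widehat P))\widetilde Af+G(\widehat P)f\|_{I_1}\ ;\
f\in C_c^\infty(I_1),\ \|f\|+M^{-2}\|f\|_{(2)}\le1\right\}.
\]
Fix a sequence of such operators which is dense for the uniform norm of the coefficients. Let $\widehat A$ be its first term such that $\mathcal C(\widehat A)\le\inf\mathcal C+1$. Then define, on $I$,
\[
\widehat b:=
\begin{cases}
\widehat b_\Delta&{\rm if}\ h\ge\sqrt\Delta,\\
\widehat b_\Delta+F(\widehat P)(\chi\widehat g)-\widehat A\,\Pi_hW(\widehat P)(\chi\widehat g)&{\rm if}\ h<\sqrt\Delta,
\end{cases}
\]
where $\widehat A$ is applied cell by cell. If a required matrix is singular, or if $\widehat P$ is required and its spectrum is not interior to $\mathcal Z^+$, put $\widehat b:=0$.

\section{Risk bound on the corrected estimator}\label{sec_up}
Let $\widetilde b$ be the projection of $\widehat b$ onto the centered ball of radius $R\sqrt d$ of $\mathbb L^2(I)$.

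\begin{theorem}\label{th_up}
In each of Settings (A), (B) and (C),
\[
\sup_\Theta\mathbb E(\|\widetilde b-b\|_I^2)\lesssim
N^{-\frac{2\beta}{2\beta+d}}+\left(\frac{\Delta^2}N\right)^{\frac{2\beta}{2\beta+d+4}}+\left(\frac\Delta{\log N}\right)^{\beta+2}.
\]
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item A risk bound with a remainder of order $\Delta$ gives the continuous-time rate when $\Delta\lesssim N^{-2\beta/(2\beta+d)}$. Theorem \ref{th_up} gives it as soon as $\Delta\lesssim N^{-2/(2\beta+d)}$, and this condition is necessary by Theorem \ref{th_low}.
\item The estimator uses $\beta$, $R$ and $\alpha$, but not $a$, $\nu$ or $U$. Adaptation to $\beta$ is not treated here.
\item The theorem does not cover a fixed step outside Setting (C). Without reversibility, the relevant part of the spectrum of $P$ may wind around $0$ when $\Delta\log N$ is large.
\end{itemize}

\section{Lower bounds}\label{sec_low}
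The infima below are taken over all estimators.

\begin{theorem}\label{th_low}
Assume that $R$ exceeds a constant depending only on $\beta$ and $d$. In each of Settings (A), (B) and (C),
\[
\inf_{\overline b}\sup_\Theta\mathbb E(\|\overline b-b\|_I^2)\gtrsim
N^{-\frac{2\beta}{2\beta+d}}+\left(\frac{\Delta^2}N\right)^{\frac{2\beta}{2\beta+d+4}}+\left(\frac\Delta{\log N}\right)^{\beta+2}.
\]
The last term is a lower bound already on the submodel where $\sigma$ is constant and $\mathfrak J$ is a symmetric compound Poisson process.
\end{theorem}

So, $\widetilde b$ is rate optimal. For instance, when $d=1$, $\beta=2$ and $\Delta$ is of order $N^{-\alpha}$, the minimax risk is of order
\[
N^{-4/5}\ {\rm if}\ \alpha\ge\tfrac25,\qquad
N^{-4(1+2\alpha)/9}\ {\rm if}\ \tfrac17\le\alpha\le\tfrac25,\qquad
(N^\alpha\log N)^{-4}\ {\rm if}\ 0<\alpha<\tfrac17.
\]
At a fixed step, in Setting (C), it is of order $(\log N)^{-\beta-2}$ in every dimension.

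The alternatives which give the last term have atomic jump laws and slightly different volatilities. The next result shows that the logarithm survives when both features are removed.

\begin{theorem}\label{th_smooth}
Let $d=1$ and $\sigma=1$, and fix any step $\Delta$ and any $\beta'\in\mathbb N$. Let $\Theta'$ be the set of models such that:
\begin{enumerate}
\item $b$ is $1$-periodic with mean zero, and $\|b\|_{C^\beta}\le1$.
\item $\mathfrak J$ is a compound Poisson process with an even L\'evy density $q$, and $|q^{(j)}(z)|\le e^{-|z|}$ for $j\le\beta'$.
\end{enumerate}
Then, there exists a constant $C>0$ such that
\[
\inf_{\overline b}\sup_{\Theta'}\mathbb E(\|\overline b-b\|_I^2)\gtrsim(\log N)^{-C}.
\]
\end{theorem}

\appendix
\section{Proofs}\label{sec_proofs}

\subsection{A functional calculus for the generator}
Put $\vartheta:=0$ in Setting (C), and $\vartheta:=1$ otherwise.

\begin{lemma}\label{lem_calc}
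For a large enough constant $\mathfrak c_1$, consider $\lambda_0:=\mathfrak c_1+1$ and
\[
\Omega:=\{\lambda\in\mathbb C:{\rm Re}\,\lambda>-\mathfrak c_1,\ |{\rm Im}\,\lambda|<\mathfrak c_1(1+\vartheta\sqrt{{\rm Re}\,\lambda+\mathfrak c_1})\}.
\]
There is an algebra homomorphism $H\mapsto H(-L)$, defined on the bounded holomorphic functions on $\Omega$, which maps $e^{-t\lambda}$ to $P_t$ and $(\lambda_0+\lambda)^{-1}$ to $(\lambda_0-L)^{-1}$. For $j\in\{0,\dots,\beta+2\}$:
\begin{enumerate}
\item $\|H(-L)f\|_{(j)}\lesssim\sup_\Omega|H|\cdot\|f\|_{(j)}$.
\item $\|Pf\|_{(j)}\lesssim\Delta^{-j/2}\|f\|$.
\item If $|H(\lambda)|\le(1\wedge|\lambda|\tau^{-2})^i$ with $\tau\ge1$ and an integer $i\ge j/2$, then $\|H(-L)f\|\lesssim\tau^{-j}\|f\|_{(j)}$.
\end{enumerate}
The adjoint operators satisfy the same bounds for $j\le\beta+1$.
\end{lemma}

\noindent{\bf Step 1.} By a change of variables and Schur's test, $J$ and $J^*$ are bounded on $\mathbb H^j$ for $j\le\beta+1$. In Setting (A), this uses $\varpi(x)\lesssim(1+|z|)^{2d}\varpi(x+z)$.

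Put $U:=\log\varpi$ in Settings (A) and (B). In all cases,
\[
A=A_0+v\cdot\nabla\quad{\rm with}\quad A_0f:=e^{-U}{\rm div}(e^Ua\nabla f)\quad{\rm and}\quad\|v\|_\infty\lesssim\vartheta.
\]
The norm of $\mathbb L^2(e^Udx)$ is equivalent to $\|.\|$. If $f\in\mathbb H^2$ has unit norm in that space, then
\[
\langle-Lf,f\rangle=\mathcal E+O(1+\vartheta\sqrt{\mathcal E})\quad{\rm with}\quad\mathcal E:=\langle-A_0f,f\rangle\ge0.
\]
So, for a large $\mathfrak c_1$, $\Omega$ contains the $1$-neighborhood of the closed numerical range $\mathcal W$ of $-L$. By the Lax-Milgram theorem and elliptic regularity, $\lambda_0-L$ is an isomorphism from $\mathbb H^{j+2}$ onto $\mathbb H^j$ for $j\le\beta$, with uniform constants. The same is true of $\lambda_0-L^*$ for $j\le\beta-1$. In particular, the spectrum of $-L$ lies in $\mathcal W$.

\medskip\noindent{\bf Step 2.} Crouzeix and Palencia (2017) prove that, for a matrix $\bf A$ and a function $H$ holomorphic near its numerical range, $\|H({\bf A})\|_{\rm op}$ is at most $1+\sqrt2$ times the supremum of $|H|$ on this range.

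Take increasing finite-dimensional spaces whose union is dense in $\mathbb H^2$. Let $E_n$ be the associated orthogonal projections in $\mathbb L^2(e^Udx)$, and ${\bf A}_n$ the compressions of $-L$. Their numerical ranges lie in $\mathcal W$, so $\|H({\bf A}_n)E_n\|_{\rm op}\lesssim\sup_\Omega|H|$. For $\zeta\notin\mathcal W$ and $f$ in the $n$-th space, $(\zeta-{\bf A}_n)^{-1}E_n(\zeta+L)f=f$. Thus the resolvents converge strongly.

If $H=O(|\lambda_0+\lambda|^{-2})$, Cauchy's formula on the boundary of the $1/2$-neighborhood of $\mathcal W$ shows that $H({\bf A}_n)E_n$ converges strongly. For a bounded $H$, convergence follows on the dense range of $(\lambda_0-L)^{-2}$, and then everywhere. The limit $H(-L)$ is multiplicative in $H$, and the Trotter-Kato theorem identifies the image of $e^{-t\lambda}$.

\medskip\noindent{\bf Step 3.} Write $j=2l+e$ with $e\in\{0,1\}$. By Step 1, $\|f\|_{(j)}$ is equivalent to $\|(\lambda_0-L)^lf\|_{(e)}$. The operator $H(-L)$ commutes with the resolvent, and $\mathbb H^1$ interpolates between $\mathbb L^2$ and $\mathbb H^2$. This gives (1).

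Assertion (2) follows from $|\lambda_0+\lambda|^l|e^{-\Delta\lambda}|\lesssim\Delta^{-l}$ on $\Omega$, used for $l$ and $l+1$, and from $\|f\|_{(1)}^2\lesssim\|f\|\,\|f\|_{(2)}$.

In (3), $H(-L)(\lambda_0-L)^{-l}$ has norm $O(\tau^{-2l})$ on $\mathbb L^2$. If $e=1$, it also has norm $O(\tau^{-2l-2})$ from $\mathbb H^2$ to $\mathbb L^2$, and one interpolates. The adjoints are treated in the same way. \hfill$\Box$

\medskip
Lemma \ref{lem_calc} and (\ref{mean}) imply
\begin{equation}\label{sizes}
\|b_\Delta\|_{(\beta)}+\|m\|_{(\beta+2)}+\|g\|_{(\beta+2)}\lesssim1
\quad{\rm and}\quad
\|g\|+\|(1-P)^{p-2}m\|\lesssim\Delta^{1+\beta/2}.
\end{equation}
Moreover, $b-b_\Delta=H(-L)b$ with $H(\lambda)=1-(1-z)S(z)/(\Delta\lambda)$ and $z=e^{-\Delta\lambda}$. Since $|H(\lambda)|\lesssim(1\wedge\Delta|\lambda|)^p$,
\begin{equation}\label{bias}
\|b-b_\Delta\|\lesssim\Delta^{\beta/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem_rep}}
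On $\mathcal Z^+$, $|z+t|\gtrsim|z|+t$ for every $t\ge\varepsilon$. Hence
\begin{equation}\label{filters}
|1-Q|\lesssim\left(1\wedge\frac{|z|}s\right)^r,\quad
|W|\lesssim\frac s{s+|z|}\quad{\rm and}\quad
|\Lambda_\varepsilon|\lesssim1+\log_+\frac1{|z|+\varepsilon}.
\end{equation}
For the last bound, a geometric sum shows that the integrand is $O(1/\varepsilon)$ when $t<\varepsilon$. Since $\log(1/s)=\Delta M^2\ge1$, the four bounds on $|.|_*$ follow.

Consider $\lambda\in\Omega$ and $z=e^{-\Delta\lambda}$. In each setting, $\Delta(1+\vartheta\log N)$ is as small as needed. So $|z|\le2$. Moreover, $|z|\ge\varepsilon/4$ implies $\Delta{\rm Re}\,\lambda\le\log(4/\varepsilon)$, and then $|\Delta{\rm Im}\,\lambda|\le1$. Therefore,
\begin{equation}\label{image}
e^{-\Delta\Omega}\subset\mathcal Z:=\{|z|\le2,\ {\rm Re}\,z\ge-\varepsilon/4\}.
\end{equation}
By Lemma \ref{lem_calc}, the spectrum of $P$ lies in $\mathcal Z$, and $\|H(P)\|_{\rm op}\lesssim\sup_{\mathcal Z}|H|$ for $H$ holomorphic near $\mathcal Z$.

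Now, consider the holomorphic function on $\Omega$
\[
E(\lambda):=(1-Q(z))\left[\frac\lambda{1-z}-\frac{S(z)+(1-z)^p\Lambda_\varepsilon(z)}\Delta\right].
\]
If $|z|\ge\varepsilon/4$, then ${\rm Re}\,z>0$ and $\Delta\lambda=-\log z$ for the principal branch. Expanding $1/(z+t)$ in powers of $(1-z)/(1+t)$,
\[
\frac{-\log z}{1-z}=\int_0^\infty\frac{dt}{(1+t)(z+t)}=S(z)+(1-z)^p\Lambda_0(z).
\]
Since $|\Lambda_0-\Lambda_\varepsilon|\le(\varepsilon/|z|)^{r+1}$, (\ref{filters}) gives $|E|\lesssim\Delta^{-1}(\varepsilon/s)^r$. If $|z|<\varepsilon/4$, then $\Delta|\lambda|\lesssim\log(1/|z|)$, and (\ref{filters}) gives $|E|\lesssim\Delta^{-1}(\varepsilon/s)^r\log(1/\varepsilon)$. As $(\varepsilon/s)^r\le N^{-3}$ and $\Delta>h^2\ge N^{-1}$, one has $\sup_\Omega|E|\lesssim N^{-1}$.

The function $m$ is the image of $b$ by the operator associated with $(1-z)/\lambda$. Thus,
\[
E(-L)m=(1-Q(P))b-b_\Delta-F(P)g.
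\]
By (\ref{mean}), $Q(P)b=-Lw$, which proves the first part of (\ref{rep1}). The identity $(1-z)E=(1-Q)\lambda-G$ proves the first part of (\ref{rep2}).

Finally, if $|\lambda|\le M^2/2$, then $|z|\ge\sqrt s$, so that $|W(z)|\lesssim\sqrt s\lesssim(\Delta M^2)^{-p}$. Since $|1-z|\lesssim1\wedge\Delta|\lambda|$, on the whole of $\Omega$,
\[
|Q(z)|\lesssim|(1-z)^pW(z)|\lesssim(1\wedge|\lambda|M^{-2})^p.
\]
Lemma \ref{lem_calc} and (\ref{sizes}) give the second part of (\ref{rep2}), $\|w\|\lesssim M^{-\beta-2}$ and $\|w\|_{(\beta+2)}\lesssim1$. The other norms of $w$ are bounded by interpolation. \hfill$\Box$

\subsection{Proof of Theorem \ref{th_up}}
Let $P_D$ be the operator ${\bf 1}_DP{\bf 1}_D$ on $\mathbb L^2(D)$. Three lemmas are needed, and they are proved after the main argument.

\begin{lemma}\label{lem_reg}
There exists an event $\Xi_N$, with $\mathbb P(\Xi_N^c)\le1/N$, on which the required matrices are invertible, and such that
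\[
\mathbb E(\|\widehat b_\Delta-b_\Delta\|_D^2{\bf 1}_{\Xi_N})\lesssim h^{2\beta}.
\]
If $h<\sqrt\Delta$, then also $\mathbb E(\|\widehat g-g\|_D^2{\bf 1}_{\Xi_N})\lesssim h^{2\beta+4}$ and, on $\Xi_N$,
\begin{equation}\label{op}
\|\widehat P-P_D\Pi_{h'}\|_{\rm op}\lesssim k^{-6}(h/\sqrt\Delta)^{\beta+2}
\quad{\rm and}\quad
\|\widehat P-P_D\|_{\rm op}\lesssim k^{-6}\rho.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_plug}
Assume that $h<\sqrt\Delta$. On $\Xi_N$, the spectrum of $\widehat P$ is interior to $\mathcal Z^+$, and for every $H$ holomorphic near $\mathcal Z^+$:
\begin{enumerate}
\item $\|H(\widehat P)\|_{\rm op}\lesssim|H|_*$.
\item $\|H(\widehat P)u-H(P)u\|_{I_1}\lesssim|H|_*(\rho+M^{-2})\|u\|$ if $u$ is supported in $I_1$.
\item $\|H(\widehat P)(\chi g)-H(P)g\|_I\lesssim|H|_*h^{\beta+2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_A}
Assume that $h<\sqrt\Delta$. On $\Xi_N$, the coefficients of $\widehat A$ satisfy
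\[
\sup_I(M^2|\widehat a-a|+M|\widehat c-c|)\lesssim1+M^2\rho.
\]
\end{lemma}

\subsubsection{Steps of the proof}
The projection defining $\widetilde b$ does not increase the error, and it makes the contribution of $\Xi_N^c$ of order $1/N$. So, it suffices to bound $\widehat b-b$ on $\Xi_N$. If $h\ge\sqrt\Delta$, Lemma \ref{lem_reg} and (\ref{bias}) give the result.

Assume that $h<\sqrt\Delta$. Put $\widehat w:=W(\widehat P)(\chi\widehat g)$ and $e_N:=\|\widehat g-g\|_D+h^{\beta+2}$. By (\ref{rep1}), up to a term of norm $O(1/N)$,
\[
\widehat b-b=(\widehat b_\Delta-b_\Delta)+U_1-U_2-U_3,
\]
where
\[
U_1:=F(\widehat P)(\chi\widehat g)-F(P)g,\quad
U_2:=\widehat A(\Pi_h\widehat w-w)\quad{\rm and}\quad
U_3:=(\widehat A-A)w-Jw.
\]
\begin{itemize}
\item {\bf Bound on $U_1$.} By Lemma \ref{lem_plug}, $\|U_1\|_I\lesssim M^2e_N\le h^{-2}e_N$.
\item {\bf Bound on $U_2$.} In the same way, $\|\widehat w-w\|_I\lesssim e_N$. The inverse and approximation inequalities for polynomials on each cell give
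\[
\|U_2\|_I\lesssim h^{-2}\|\widehat w-w\|_I+h^\beta\|w\|_{(\beta+2)}\lesssim h^{-2}e_N.
\]
\item {\bf Bound on $U_3$.} By Lemma \ref{lem_A}, (\ref{rep1}) and (\ref{tuning}),
\[
\|U_3\|_I\lesssim(1+M^2\rho)M^{-\beta-2}\lesssim h^\beta.
\]
\end{itemize}
Lemma \ref{lem_reg} bounds $\widehat b_\Delta-b_\Delta$ and gives $\mathbb E(h^{-4}e_N^2{\bf 1}_{\Xi_N})\lesssim h^{2\beta}$. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_reg}}
{\bf Step 1 (the design).} By Aronson (1968), for $t\le T$, the kernel of $e^{tA}$ on $\mathbb R^d$ lies between two functions of the form $Ct^{-d/2}e^{-\mathfrak c|x-y|^2/t}$.

Expand $P_t$ in powers of $J$ (Dyson's series). The operators $J$ and $e^{tA}$ are bounded on $\mathbb L^1(dx)$ and on $\mathbb L^\infty$. In the term of order $n$, one time interval has length at least $t/(n+1)$. So, for $t\in[T/2,T]$, this term maps $\mathbb L^1$ to $\mathbb L^\infty$ with norm at most $C^{n+1}(n+1)^{d/2}/n!$. Thus $X_t$, taken modulo $\mathbb Z^d$ in the periodic settings, has a bounded density. Keeping only the paths without jumps shows that this density is bounded below on $D$.

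\medskip\noindent{\bf Step 2 (the matrices).} Matrix concentration is used here as in Cohen et al. (2013). Let $u=h$, or $u\in\{h,h'\}$ if $h<\sqrt\Delta$. Put
\[
\widehat{\bf C}_u:={\rm Av}[\varphi(X^i_{l\Delta})\varphi(X^i_{(l+1)\Delta})^*].
\]
Each of $\widehat{\bf\Psi}_u$ and $\widehat{\bf C}_u$ is a mean of $N$ independent copies of a matrix $\bf Y$. Since $|\varphi|^2\lesssim u^{-d}$, Step 1 and the convexity of ${\bf Y}\mapsto{\bf YY}^*$ show that $\bf Y$, $\mathbb E({\bf YY}^*)$ and $\mathbb E({\bf Y}^*{\bf Y})$ have norms $O(u^{-d})$.

By Tropp (2012), Theorem 1.6, a sum of independent centered $n\times n$ matrices of norm at most $\ell$, whose two variance matrices have norm at most $v$, has norm larger than $t$ with probability at most $2n\exp(-t^2/(2v+2\ell t/3))$. So, on an event $\Xi_N$ of probability at least $1-1/N$, the above matrices are within $O(\eta_u)$ of their means, where $\eta_u:=(u^{-d}\log(N)/N)^{1/2}$, provided that $\eta_u\le1$.

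Clearly $\eta_h\to0$. If $h<\sqrt\Delta$, let $h_2\le k^{-2d-6}$ be the second term of (\ref{rate}). Since $h\ge\Delta/\log N$ and $\beta\ge2$,
\[
(Nh^d)^{-1/2}=\left(\frac{h_2}h\right)^{\beta+2+d/2}\frac{h^{\beta+2}}\Delta
\le h_2\log(N)\left(\frac h{\sqrt\Delta}\right)^{\beta+2}.
\]
Hence $\eta_{h'}\lesssim k^{-6}(h/\sqrt\Delta)^{\beta+2}$. In particular, $\widehat{\bf\Psi}_u^{-1}$ is bounded on $\Xi_N$.

\medskip\noindent{\bf Step 3 (the regressions).} Consider a response $Y_l^i$ depending on the path between the times $l\Delta$ and $(l+p+1)\Delta$. Suppose that its conditional mean given the past at time $l\Delta$ is $f(X^i_{l\Delta})$, and that $\mathbb E(|Y^i_l|^2)\le V$.

Its fit $\widehat f$ on $\mathcal S_h$ is the sum of $\Pi_hf$, of the empirical projection of $f-\Pi_hf$, and of the fit of the centered responses. The vectors $\varphi(X^i_{l\Delta})(Y^i_l-f(X^i_{l\Delta}))$ are orthogonal for different paths, and for indices $l$ more than $p$ apart. Therefore,
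\[
\mathbb E(\|\widehat f-f\|_D^2{\bf 1}_{\Xi_N})\lesssim\|f-\Pi_hf\|_D^2+\frac{V\Delta}{Nh^d}.
\]
The conditional mean of $\mathfrak d^{j+1}X_{l\Delta}$ is $(P-1)^jm(X_{l\Delta})$, and its second moment is $O(\Delta)$. So one can take $(f,V)=(b_\Delta,C/\Delta)$ and $(f,V)=(g,C\Delta)$. The two risk bounds follow from (\ref{sizes}) and (\ref{rate}).

By Step 2, $\widehat P$ is within $O(\eta_{h'})$ of $\Pi'P_D\Pi_{h'}$, where $\Pi'$ is the projection onto $\mathcal S_{h'}$ which is orthogonal for the mean design density. Lemma \ref{lem_calc}(2), applied to $P$ and to $P^*$, gives
\[
\|(1-\Pi')P_D\|_{\rm op}\lesssim(h'/\sqrt\Delta)^{\beta+2}
\quad{\rm and}\quad
\|P_D(1-\Pi_{h'})\|_{\rm op}\lesssim(h'/\sqrt\Delta)^\beta.
\]
This proves (\ref{op}). \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_plug}}
{\bf Step 1 (from $\widehat P$ to $P_D$).} First, the spectrum of $P_D$ lies in $\mathcal Z$, and $\|H(P_D)\|_{\rm op}\lesssim\sup_{\mathcal Z}|H|$. In the periodic settings, $P_D=P$ and this follows from (\ref{image}). In Setting (A), $\|(L-A_0)e^{tA_0}\|_{\rm op}\lesssim t^{-1/2}$, so Duhamel's formula gives $P=e^{\Delta A_0}+O(\sqrt\Delta)$. Moreover, $0\le e^{\Delta A_0}\le1$ and
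\begin{equation}\label{slack}
k^{20}\sqrt\Delta\le1.
\end{equation}
So, the numerical range of $P_D$ in $\mathbb L^2(D,\varpi dx)$ lies in $\mathcal Z$. The Crouzeix-Palencia inequality, which holds for all bounded operators, then gives the claim.

For $\zeta$ not interior to $\mathcal Z^+$, the resolvent $\mathcal R_D:=(\zeta-P_D)^{-1}$ therefore has norm $O(k^2)$. By (\ref{op}), so has $\widehat{\mathcal R}:=(\zeta-\widehat P)^{-1}$. Cauchy's formula on $\partial\mathcal Z^+$ and the identity $\widehat{\mathcal R}-\mathcal R_D=\widehat{\mathcal R}(\widehat P-P_D)\mathcal R_D$ give
\[
\|H(\widehat P)-H(P_D)\|_{\rm op}\lesssim|H|_*\rho.
\]
This proves (1).

Next, take $\zeta\in\partial\mathcal Z^+$ and $y:=\mathcal R_D(\chi g)$. By (\ref{sizes}), $\|y\|_D\lesssim k^2\Delta^{1+\beta/2}$. Since $y=(\chi g+P_Dy)/\zeta$, the Sobolev norm of order $\beta+2$ of $y$ on $D$ is $O(k^4)$. Hence, by (\ref{op}),
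\[
\|(\widehat P-P_D)y\|_D\le\|(\widehat P-P_D\Pi_{h'})y\|_D+\|P_D(1-\Pi_{h'})y\|_D\lesssim k^{-4}h^{\beta+2}.
\]
So, (2) and (3) hold with $H(P_D)u$ and $H(P_D)(\chi g)$ in place of $H(P)u$ and $H(P)g$. This ends the proof in the periodic settings. The remaining steps concern Setting (A).

\medskip\noindent{\bf Step 2 (locality of the resolvent).} Let $\mathbb H^{-3}$ be the dual of $\mathbb H^3$, and put
\[
\|u\|_\flat:=\Delta\|u\|_{(-3)}+\Delta^{5/2}\|u\|.
\]
Let $(\psi,\psi')$ be $(\chi_j,\chi_{j+1})$ or $(1-\chi_{j+1},1-\chi_j)$. The supports of $\psi$ and $1-\psi'$ are at distance at least $2R+2$. Let us show that
\begin{equation}\label{offdiag}
\|\psi P-P\psi\|_{\rm op}\lesssim\sqrt\Delta\quad{\rm and}\quad\|\psi P(1-\psi')u\|\lesssim\|u\|_\flat.
\end{equation}
The first bound follows from $P=e^{\Delta A}+O(\Delta)$ and the Gaussian upper bound.

For the second one, stop Dyson's series after the order $2$, with an error $O(\Delta^3)$. Write $J=J_0+J_1$, where $J_1f(x):=\int f(x+z)q(x,z)dz$. The operator $J_0$ enlarges supports by at most $R$. Up to an error $O(\Delta^3)$, each $e^{tA}$ with $t\le\Delta$ enlarges them by at most $1/2$. So the terms without $J_1$ contribute $O(\Delta^3\|u\|)$. The other terms contribute $O(\Delta\|u\|_{(-3)})$, because $J_1$ maps $\mathbb H^{-3}$ to $\mathbb L^2$, while $J$ and $e^{tA}$ are bounded on $\mathbb H^{-3}$. The latter fact is the adjoint part of Lemma \ref{lem_calc}, applied without jumps.

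Let $\mathcal R:=(\zeta-P)^{-1}$ with $\zeta\in\partial\mathcal Z^+$. By Lemma \ref{lem_calc}, its norm is $O(k^2)$ both for $\|.\|$ and for $\|.\|_\flat$. If $\psi u=0$, then
\[
\psi\mathcal Ru=\mathcal R(\psi P-P\psi)\psi'\mathcal Ru+\mathcal R\psi P(1-\psi')\mathcal Ru.
\]
Apply this identity five times along $\chi_1,\dots,\chi_6$, and five times along $1-\chi_{11},\dots,1-\chi_6$. By (\ref{offdiag}) and (\ref{slack}), for every $u$,
\begin{equation}\label{local}
\|\chi_1\mathcal R(1-\chi)u\|+\|(1-\chi_{11})\mathcal R\chi u\|\lesssim k^{12}\|u\|_\flat.
\end{equation}

\medskip\noindent{\bf Step 3 (from $P_D$ to $P$).} Applying $\zeta-P_D$ to both sides, one checks that
\begin{equation}\label{restrict}
{\bf 1}_D\mathcal R\chi u-\mathcal R_D\chi u=(\mathcal R_D{\bf 1}_DP{\bf 1}_{D^c})(1-\chi_{11})\mathcal R\chi u.
\end{equation}
By Lemma \ref{lem_calc}(3) and duality, $(1-P)^2$ maps $\mathbb L^2$ to $\mathbb H^{-3}$ with norm $O(\Delta^{3/2})$. So (\ref{sizes}) gives $\|g\|_\flat\lesssim\Delta^{(7+\beta)/2}$. By (\ref{local}), (\ref{restrict}) and (\ref{slack}),
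\[
\|\mathcal Rg-\mathcal R_D\chi g\|_I\lesssim k^{14}\Delta^{(7+\beta)/2}\lesssim(\Delta/\log N)^{3+\beta/2}\le h^{\beta+2}.
\]
Cauchy's formula and Step 1 give (3).

For (2), commute $\chi_1$ with $\mathcal R_D$ and then with $P$. By (\ref{offdiag}), $\|\chi_1\mathcal R_D{\bf 1}_DP{\bf 1}_{D^c}\|_{\rm op}\lesssim k^4\sqrt\Delta$. If $u$ is supported in $I_1$, then $u=\chi u$ and $\|u\|_\flat\lesssim\Delta\|u\|$. Thus,
\[
\|\mathcal Ru-\mathcal R_Du\|_{I_1}\lesssim k^{16}\Delta^{3/2}\|u\|\lesssim M^{-2}\|u\|,
\]
and (2) follows in the same way. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_A}}
Put $\Upsilon:=1+M^2\rho$. For $f$ and $\widetilde A$ as in the definition of $\mathcal C$, one has $\|\widetilde Af\|\lesssim M^2$ and $\|Jf\|\lesssim1$. By Lemma \ref{lem_plug}(2) and (\ref{rep2}), in $\mathbb L^2(I_1)$,
\[
(1-Q(\widehat P))\widetilde Af+G(\widehat P)f=(1-Q(P))(\widetilde A-A)f+O(\Upsilon).
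\]
Hence $\mathcal C(A)\lesssim\Upsilon$, then $\mathcal C(\widehat A)\lesssim\Upsilon$, and finally
\begin{equation}\label{pilot}
\|(1-Q(P))(\widehat A-A)f\|_{I_1}\lesssim\Upsilon.
\end{equation}

Put $\overline a:=\widehat a-a$, $\overline c:=\widehat c-c$ and $\ell:=\theta M$, for a small constant $\theta$ chosen below. If $\ell<1$, the lemma is trivial. Otherwise, let $\mathfrak m$ be the maximum of $\ell^2|\overline a|+\ell|\overline c|$ on $I$, attained at $x_*$. Since $\|\overline a\|_{C^2}\lesssim1$, Landau's inequality on $I$ gives $\ell|\nabla\overline a(x_*)|\lesssim\sqrt{\mathfrak m}$.

Fix a nonzero smooth function $\phi$ supported in $\{|x|<1/2\}$, and consider
\[
f(x):=\ell^{d/2}\phi(\ell(x-x_*))\quad{\rm and}\quad u:=(\widehat A-A)f.
\]
By the Fourier transform, $({\bf a},{\bf c})\mapsto\|{\rm trace}({\bf a}\nabla^2\phi)+{\bf c}\cdot\nabla\phi\|_{\mathbb R^d}$ is a norm on the pairs formed by a symmetric matrix and a vector. Freezing $\overline a$ and $\overline c$ at $x_*$ changes $u$ by $O(1+\sqrt{\mathfrak m})$ in $\mathbb L^2$. Thus,
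\[
\|u\|_{I_1}\ge\mathfrak c\,\mathfrak m-C(1+\sqrt{\mathfrak m})
\quad{\rm and}\quad\|u\|_{(1)}\le C\ell(1+\mathfrak m),
\]
with constants not depending on $\theta$. On the other hand, $\|f\|+M^{-2}\|f\|_{(2)}\lesssim1$. So (\ref{pilot}) and (\ref{rep2}) give
\[
\|u\|_{I_1}\le C\Upsilon+C\theta(1+\mathfrak m).
\]
For a small enough $\theta$, this leads to $\mathfrak m\lesssim\Upsilon$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th_low}}
The proof uses two constructions, with one lemma for each.

For the first one, fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$. For a small $u$ with $1/u\in\mathbb N$, and for $\omega\in\{0,1\}^{u^{-d}}$, let $\Psi_\omega$ be the periodic extension of $\sum_j\omega_j\Psi(x/u-j)$, where $j$ runs over $\{0,\dots,1/u-1\}^d$. Put
\[
\phi:=u^{\beta+3}\partial_1\Psi_\omega,\quad\Phi(y):=y+\phi(y)e_1\quad{\rm and}\quad V:=\tfrac12\log(1+\partial_1\phi).
\]
Let $X^\omega:=\Phi(Y)$, where $dY_t=\nabla V(Y_t)dt+dB_t$.

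\begin{lemma}\label{lem_chi}
If $u\le\sqrt\Delta\le1$, then, from any starting point, the $\chi^2$-divergence of the law of $X^\omega_\Delta$ from the corresponding Brownian law is $O(u^{2\beta+4}/\Delta)$.
\end{lemma}

For the second one, let $K\in2\pi\mathbb N$ be large, with $K^2\Delta\ge2$, and put $b_K(x):=K^{-\beta}\sin(Kx)$. Call {\it admissible} a generator $a\partial^2+\theta b_K\partial+J_\nu$ on $\mathbb R$, where $a\in[1/4,1/2]$ and $\theta\in[0,1]$ are constants, and $J_\nu$ is the jump operator of a symmetric measure $\nu$ with $\int(1+z^2)\nu(dz)\le6$.

Let us use the Bloch decomposition, which is classical in homogenization (see Bensoussan et al. (1978)). By the Fourier transform, an admissible $L$, acting on $\mathbb L^2(\mathbb R,dx)$, is the direct integral over $|\xi|\le K/2$ of operators $L_\xi$ on $\ell^2(\mathbb Z)$. The operator $L_\xi$ describes the action of $L$ on the functions $e^{i(\xi+nK)x}$, $n\in\mathbb Z$, and it is tridiagonal. Its $n$-th column has the diagonal entry $-a(\xi+nK)^2+\psi_\nu(\xi+nK)$, where $\psi_\nu(\xi):=\int(e^{i\xi z}-1)\nu(dz)$, and the two other entries $\pm\theta K^{-\beta}(\xi+nK)/2$.

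\begin{lemma}\label{lem_bloch}
\leavevmode
\begin{enumerate}
\item Let $\mathcal G=\frac12\partial^2+b_K\partial+J_\nu$ be admissible, with $\int e^{|z|}\nu(dz)\le1$. There exists a holomorphic function $\mu$ on $\{|\xi|<K/4,\ |{\rm Im}\,\xi|<1\}$, and on the whole disc if $\nu=0$, with the following properties. It is real and even on the real axis, $\mu(0)=0$, $|\mu|\le K^2$, and for $\xi\in[-K/8,K/8]$ and $\delta\in[0,K^{-2}]$,
\[
\|e^{\Delta\mathcal G_\xi}-e^{\Delta((1-\delta)\mathcal G_\xi+\delta\mu(\xi))}\|_{\rm op}\lesssim e^{-K^2\Delta/16}.
\]
\item Let $L^0$ and $L^1$ be admissible, with $\|e^{\Delta L^0_\xi}-e^{\Delta L^1_\xi}\|_{\rm op}\lesssim e^{-\mathfrak cK^2\Delta}$ for $|\xi|\le K/8$. If $\Delta\ge1/N$ and $K^2\Delta/\log N$ exceeds a large enough constant, then the total variation distance between the two laws of the data is $O(N^{-2})$.
\end{enumerate}
\end{lemma}

\subsubsection{Steps of the proof}
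The first two terms follow from Tsybakov (2009), Lemma 2.9 and Theorem 2.5, in the following form. Suppose that $\|b_\omega-b_{\omega'}\|_I^2\gtrsim u^{2\beta+d}\sum_j|\omega_j-\omega'_j|$. Suppose also that the Kullback divergence of the model $\omega$ from the model $0$ is at most $\mathfrak cu^{-d}$, for a small universal $\mathfrak c$. Then the minimax risk is at least of order $u^{2\beta}$.

\medskip\noindent{\bf First term.} Take $\sigma={\rm Id}$, $\nu=0$ and $b_\omega=u^{\beta+1}\nabla\Psi_\omega$. These models belong to the three parameter spaces. By Girsanov's theorem, the divergence is $O(Nu^{2\beta})$. Choose for $u$ a small multiple of $N^{-1/(2\beta+d)}$.

\medskip\noindent{\bf Second term.} One may assume that $\Delta>N^{-2/(2\beta+d)}$, because otherwise the first term dominates. Choose for $u$ a small multiple of $(\Delta^2/N)^{1/(2\beta+d+4)}$, so that $u\le\sqrt\Delta$.

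The process $Y$ is reversible for $e^{2V}dy=\det(\nabla\Phi)dy$. Hence the generator of $X^\omega$ is ${\rm div}(a\nabla\,.)$, with $a\circ\Phi=\nabla\Phi\nabla\Phi^*/2$. Since $\|\nabla^j\phi\|_\infty\lesssim u^{\beta+2-j}$, this model belongs to the three parameter spaces.

The map $\Phi$ preserves each cell of the grid, so the drift $b_\omega$ on the $j$-th cell depends only on $\omega_j$. Denote the Laplacian by ${\rm Lap}$. By It\^o's formula, the first component of $b_\omega\circ\Phi$ is
\[
\tfrac12({\rm Lap}\,\phi+\partial_1^2\phi)+O(u^{2\beta+1}).
\]
As $({\rm Lap}+\partial_1^2)\partial_1\Psi\ne0$, the separation condition holds. By Lemma \ref{lem_chi} and the chain rule, the divergence is $O(Nu^{2\beta+4}/\Delta^2)$, as required.

\medskip\noindent{\bf Third term.} One may assume that $\Delta\ge1/N$. One may also assume that $d=1$, by taking independent Brownian motions for the other coordinates. Choose $K$ of order $(\log(N)/\Delta)^{1/2}$, with a large constant.

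Apply Lemma \ref{lem_bloch}(1) with $\nu=0$. Let $\eta$ be smooth and even, equal to $1$ on $[-1/5,1/5]$ and supported in $[-2/9,2/9]$. Expand the $K$-periodic extension of $\eta(\xi/K)\mu(\xi)$ as $\sum_jc_je^{2\pi ij\xi/K}$. The $c_j$'s are real, $c_j=c_{-j}$ and $\sum_jc_j=0$. By Cauchy's estimates, $|c_j|\le C_nK^2(1+|j|)^{-n}$ for every $n$.

Let $\delta$ be a small constant times $K^{-2}$. Let $\nu_+$ (resp. $\nu_-$) give the mass $\delta(c_j)_+$ (resp. $\delta(c_j)_-$) to the point $2\pi j/K$, for every $j\ne0$. The generators
\[
L^0:=\mathcal G+J_{\nu_-}\quad{\rm and}\quad L^1:=(1-\delta)\mathcal G+J_{\nu_+}
\]
are admissible. They belong to the parameter spaces (B) and (C), with $U(x)=-2K^{-\beta-1}\cos(Kx)$.

The symbols $\psi_{\nu_\pm}$ are $K$-periodic, so they act as scalars on each fiber. Moreover, $\psi_{\nu_+}-\psi_{\nu_-}=\delta\mu$ on $[-K/8,K/8]$. Thus, on this interval,
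\[
L^0_\xi=\mathcal G_\xi+\psi_{\nu_-}(\xi)\quad{\rm and}\quad
L^1_\xi=(1-\delta)\mathcal G_\xi+\delta\mu(\xi)+\psi_{\nu_-}(\xi),
\]
with $\psi_{\nu_-}\le0$. By Lemma \ref{lem_bloch}, the total variation distance between the two laws of the data tends to $0$.

In Setting (A), delete the atoms of $\nu_\pm$ outside $[-1,1]$. Their mass is $O(K^{-n})$ for every $n$, hence $O(N^{-2})$ because $K\ge N^{\alpha/2}$. So the laws of the data change by $O(1/N)$.

The two drifts are $b_K$ and $(1-\delta)b_K$. Their squared distance is $\delta^2K^{-2\beta}/2$, which is of order $(\Delta/\log N)^{\beta+2}$. Le Cam's two-point argument concludes. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_chi}}
Put $\epsilon:=u^{\beta+2}/\sqrt\Delta$ and $V_0:=\partial_1\phi/2$, so that $e^{2V}=1+2V_0$. Let $\mathfrak g$ be the density of $\mathcal N(0,\Delta{\rm Id})$. By Girsanov's theorem, the transition density of $X^\omega$ from $x=\Phi(y)$ to $x'=\Phi(y')$ is $\mathfrak g(y'-y)\mathfrak u(y')$, where
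\[
\mathfrak u(y'):=e^{-2V(y')}\mathbb E(\mathcal D\,|\,B_\Delta=y').
\]
Here $B$ starts from $y$, and $\mathcal D$ is the stochastic exponential of $\int\nabla V(B_t)\cdot dB_t$ at time $\Delta$. One has $|\nabla V|\lesssim u^\beta$, $|\nabla V-\nabla V_0|\lesssim u^{2\beta+1}$ and $\beta\ge2$. So, up to an error $O(\epsilon)$ in $\mathbb L^4$, $\mathcal D$ equals
\[
1+\int_0^\Delta\nabla V_0(B_t)\cdot dB_t=1+V_0(B_\Delta)-V_0(y)-\frac12\int_0^\Delta{\rm Lap}\,V_0(B_t)dt.
\]

Let $\mathbb E'$ be the conditional expectation given $B_\Delta=y'$. Then $B_t$ is Gaussian, with mean $y+t(y'-y)/\Delta$ and covariance $t(1-t/\Delta){\rm Id}$. Hence
\[
\frac d{dt}\mathbb E'V_0(B_t)=\frac{y'-y}\Delta\cdot\mathbb E'\nabla V_0(B_t)+\left(\frac12-\frac t\Delta\right)\mathbb E'{\rm Lap}\,V_0(B_t).
\]
Recall that $V_0=u^{\beta+3}\partial_1^2\Psi_\omega/2$. Moving the derivatives onto the Gaussian density when $t\ge u^2$, one gets
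\[
|\mathbb E'\nabla^jV_0(B_t)|\lesssim u^{\beta+3}(u^2+t)^{-1-j/2}\ ;\ j\le2,\ t\le\Delta/2.
\]
Put $\varsigma:=1+|y'-y|/\sqrt\Delta$. Integrating the previous identity,
\[
\left|\frac12\int_0^{\Delta/2}\mathbb E'{\rm Lap}\,V_0(B_t)dt+V_0(y)\right|
\lesssim\frac{u^{\beta+3}}\Delta\log\left(1+\frac\Delta{u^2}\right)+\frac{u^{\beta+2}|y'-y|}\Delta\lesssim\epsilon\varsigma.
\]
By time reversal, the same bound holds on $[\Delta/2,\Delta]$ with $V_0(y')$. Therefore, $\mathbb E'\mathcal D=1+2V_0(y')+O(\epsilon)$ in $\mathbb L^4(\mathfrak g(y'-y)dy')$, and $\mathfrak u=1+O(\epsilon)$ in this space.

Finally, $\mathfrak g(x'-x)=\mathfrak g(y'-y)e^{\mathfrak w}$ with $|\mathfrak w|\lesssim\epsilon\varsigma$. By the Cauchy-Schwarz inequality, the divergence is
\[
\int(\mathfrak u-e^{\mathfrak w})^2e^{-\mathfrak w}e^{2V(y')}\mathfrak g(y'-y)dy'\lesssim\epsilon^2.
\]
\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_bloch}}
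(1) For $\xi$ in the given domain, $K^{-2}\mathcal G_\xi$ is the diagonal operator with entries $-(n+\xi/K)^2/2$, plus a tridiagonal operator with entries $O(K^{-2}(1+|n|))$. Indeed, $|\psi_\nu|\le2$ on the strip. The diagonal entry of index $0$ has modulus at most $1/32$, and the other ones have modulus at least $9/32$.

For a large $K$, a Neumann series bounds the resolvent on the circle of radius $1/8$. By analytic perturbation theory (see Kato (1976), Chapter VII), this circle encloses exactly one eigenvalue $K^{-2}\mu(\xi)$, which is simple and holomorphic in $\xi$. Let $E_\xi$ be its spectral projection. Since $\mathcal G1=0$, $\mu(0)=0$. For a real $\xi$, both complex conjugation and the reflection $x\mapsto-x$ map $\mathcal G_\xi$ to $\mathcal G_{-\xi}$. So $\mu$ is real and even.

For a real $\xi$, the same Neumann series converges on the two rays leaving $-1/8$ with angles $\pm3\pi/4$, and also to their right outside the circle. Integrating the resolvent along these rays gives
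\[
\|e^{t\mathcal G_\xi}(1-E_\xi)\|_{\rm op}\lesssim e^{-K^2t/8}\quad{\rm for}\quad K^2t\ge1.
\]
The operators $e^{\Delta\mathcal G_\xi}$ and $e^{\Delta\delta\mu(\xi)}e^{(1-\delta)\Delta\mathcal G_\xi}$ coincide on the range of $E_\xi$, and $\delta|\mu|\le1$. The claim follows.

\medskip\noindent
(2) For an admissible $L$ and $|\xi|\le K/2$,
\[
{\rm Re}\langle L_\xi f,f\rangle\le-\tfrac14\|f'\|^2+\|f'\|\,\|f\|\le(2-\xi^2/8)\|f\|^2,
\]
where the norms are those of the fiber. So both semigroups are exponentially small on the fibers with $|\xi|>K/8$. Hence $e^{\Delta L^0}-e^{\Delta L^1}$ has norm $O(e^{-\mathfrak cK^2\Delta})$ on $\mathbb L^2(\mathbb R)$, possibly with a smaller $\mathfrak c$.

By Duhamel's formula, each $e^{\Delta L^i}$ maps $\mathbb L^2(\mathbb R)$ to $\mathbb H^1(\mathbb R)$ with norm $O(\Delta^{-1/2})$. Since $\|f\|_\infty^2\le\|f\|_{\mathbb R}\|f'\|_{\mathbb R}$, the two transition densities from any point $x$ differ by $O(\Delta^{-1/4}e^{-\mathfrak cK^2\Delta/2})=O(N^{-5})$ in $\mathbb L^2(\mathbb R)$.

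Use the Cauchy-Schwarz inequality on $[x-N^2,x+N^2]$, and Chebyshev's inequality outside. The $\mathbb L^1$ distance between these densities is then $O(N^{-4})$. The data contain at most $TN^2$ transitions, which gives the result. \hfill$\Box$

\subsection{Proof of Theorem \ref{th_smooth}}
Here the constants may depend on $\Delta$ and $\beta'$, and $K^2$ is of order $\log N$ with a large constant. Put
\[
q_0(z):=\mathfrak c(1+z^2)^{-1}e^{-\sqrt{1+z^2}},
\]
with $\mathfrak c$ so small that $\int e^{|z|}q_0(z)dz\le1$ and $|q_0^{(j)}(z)|\le e^{-|z|}/2$ for $j\le\beta'$. Let $L^0=\mathcal G$ have the drift $b_K$ and the L\'evy density $q_0$, and let $\mu$ be given by Lemma \ref{lem_bloch}(1).

\medskip\noindent{\bf Step 1 (the alternative).} Let $\eta$ be the cutoff used for the third term above. Let $\eta_K$ be the convolution of ${\bf 1}_{[-K/6,K/6]}$ with the standard normal density. It is entire, and bounded on the strip $|{\rm Im}\,\xi|\le1$. On this strip, it is $O(e^{-\mathfrak cK^2})$ when $|{\rm Re}\,\xi|\ge K/5$. On $[-K/8,K/8]$, it is $1+O(e^{-\mathfrak cK^2})$. Consider
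\[
\varrho(\xi):=\sum_{|n|\le K^2}\eta(\xi/K-n)\,\eta_K(\xi-nK)\left(\mu(\xi-nK)+\frac{\xi^2}2\right).
\]
This function is smooth, compactly supported, real and even, and $\varrho(0)=0$. So $\varrho(\xi)=\int(e^{i\xi z}-1)\check\varrho(z)dz$, where its inverse Fourier transform $\check\varrho$ is real and even. Moreover,
\[
|\check\varrho(z)|\le K^C(1+|z|)^{-4}\quad{\rm and}\quad
|\check\varrho^{(j)}(z)|\le K^C(e^{-|z|}+e^{-\mathfrak c_2K^2})\ ;\ j\le\beta'.
\]
The first bound comes from integrations by parts. For the second one, in each term, move the segment $|\xi-nK|\le K/5$ toward the edge of the strip where $|e^{-i\xi z}|=e^{-|z|}$. The vertical sides and the rest of the support contribute $O(K^Ce^{-\mathfrak c_2K^2})$.

Put $\overline q(z):=\eta(z/(\mathfrak c_2K^2))\check\varrho(z)$. Its derivatives of order at most $\beta'$ are bounded by $K^Ce^{-|z|}$, and $q_0(z)\gtrsim K^{-4}e^{-|z|}$ on its support. The geometric mean of the two bounds on $\check\varrho$ gives $\int|\overline q-\check\varrho|\lesssim e^{-\mathfrak cK^2}$.

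For $\delta:=K^{-C'}$ with a large constant $C'$, the function $q_1:=(1-\delta)q_0+\delta\overline q$ is therefore a L\'evy density allowed in $\Theta'$. Let $L^1$ be the generator with unit volatility, drift $(1-\delta)b_K$ and L\'evy density $q_1$.

\medskip\noindent{\bf Step 2 (conclusion).} The operator $L^1-(1-\delta)\mathcal G$ is the Fourier multiplier with symbol $\delta(\varrho(\xi)-\xi^2/2)+O(e^{-\mathfrak cK^2})$. Fix $|\xi|\le K/8$, and put $\mathcal G'_\xi:=(1-\delta)\mathcal G_\xi+\delta\mu(\xi)$. Then $L^1_\xi-\mathcal G'_\xi$ is diagonal. Its entries are $O(e^{-\mathfrak cK^2})$ for $|n|\le K^2$, and $O(n^2K^2)$ otherwise. With a smaller $\mathfrak c$, all of them are $O(e^{-\mathfrak cK^2}e^{\Delta|n|/2})$.

Let $\mathcal H$ be $\mathcal G'_\xi$ or $(L^1_\xi)^*$, and put $y_n(t):=e^{t(|n|\wedge n_0)}(e^{t\mathcal H}f)_n$. For $t\le\Delta$, the tridiagonal form of $\mathcal H$ gives
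\[
\frac12\frac d{dt}\sum_n|y_n|^2\le\sum_n\left(C(1+|n|)-\frac{(\xi+nK)^2}4\right)|y_n|^2\lesssim\sum_n|y_n|^2.
\]
Letting $n_0\to\infty$, one sees that ${\rm diag}(e^{\Delta|n|/2})e^{t\mathcal H}$ is uniformly bounded for $t\in[\Delta/2,\Delta]$. In Duhamel's formula
\[
e^{\Delta L^1_\xi}-e^{\Delta\mathcal G'_\xi}=\int_0^\Delta e^{(\Delta-t)L^1_\xi}(L^1_\xi-\mathcal G'_\xi)e^{t\mathcal G'_\xi}dt,
\]
use this bound on the right factor if $t\ge\Delta/2$, and on the left factor otherwise. The difference has norm $O(e^{-\mathfrak cK^2})$.

By both parts of Lemma \ref{lem_bloch}, the total variation distance between the laws of the data under $L^0$ and $L^1$ tends to $0$. The squared distance between the drifts is $\delta^2K^{-2\beta}/2$, which is of order $(\log N)^{-C'-\beta}$. Le Cam's two-point argument concludes. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AG} Amorino, C. and Gloter, A. (2020). Contrast function estimation for the drift parameter of ergodic jump diffusion process. {\it Scand. J. Stat.} 47.
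\bibitem{Ar} Aronson, D.G. (1968). Non-negative solutions of linear parabolic equations. {\it Ann. Scuola Norm. Sup. Pisa} 22.
\bibitem{BLP} Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). {\it Asymptotic Analysis for Periodic Structures.} North-Holland.
\bibitem{Ch} Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. {\it Bernoulli} 24.
\bibitem{CDL} Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. {\it Found. Comput. Math.} 13.
\bibitem{CGC} Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. {\it Ann. Statist.} 48.
\bibitem{CP} Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. {\it SIAM J. Matrix Anal. Appl.} 38.
\bibitem{DDM} Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. {\it Bernoulli} 27.
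\bibitem{De} Dexheimer, N. (2023). Adaptive nonparametric drift estimation for multivariate jump diffusions under sup-norm risk. arXiv:2309.17306.
\bibitem{GLM} Gloter, A., Loukianova, D. and Mai, H. (2018). Jump filtering and efficient drift estimation for L\'evy-driven SDEs. {\it Ann. Statist.} 46.
\bibitem{GHR} Gobet, E., Hoffmann, M. and Reiss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. {\it Ann. Statist.} 32.
\bibitem{HM} Halconruy, H. and Marie, N. (2022). On a projection least squares estimator for jump diffusion processes. arXiv:2210.13164.
\bibitem{HS} Hansen, L.P. and Scheinkman, J.A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. {\it Econometrica} 63.
\bibitem{Hu} Huang, Y. (2026). Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.
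\bibitem{JR} Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. {\it Ann. Statist.} 42.
\bibitem{Ka} Kato, T. (1976). {\it Perturbation Theory for Linear Operators.} Second edition, Springer.
\bibitem{NR} Neumann, M.H. and Reiss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. {\it Bernoulli} 15.
\bibitem{NO} Noguchi, T. and Ogihara, T. (2026). Drift estimation for a multi-dimensional L\'evy-driven stochastic differential equation using deep neural networks. arXiv:2610.09813.
\bibitem{Sc} Schmisser, E. (2014). Non-parametric adaptive estimation of the drift for a jump diffusion process. {\it Stochastic Process. Appl.} 124.
\bibitem{St} Stanton, R. (1997). A nonparametric model of term structure dynamics and the market price of interest rate risk. {\it J. Finance} 52.
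\bibitem{Tr} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12.
\bibitem{Ts} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation.} Springer.
\end{thebibliography}
\end{document}
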